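# On the largest admissible order of smoothness in Bayesian polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian procedure that selects the degree of a polynomial smoother needs a largest admissible degree $N$. This bound may seem harmless, because the posterior discounts large models. However, the fits under those models can be exponentially large, and they enter the model average. For the priors of Taylor-Rodriguez and Ghosh (2015), we determine which effect prevails by finding the exact exponential growth rates of the posterior mean and variance. With a uniform design and all degrees equally likely, the posterior mean diverges exponentially if and only if the population $R^2$ is below $3/4$, even when the true function is a straight line. The order that minimizes the posterior predictive loss is then an explicit fraction of the sample size, while the median probability model remains consistent. We also settle two borderline cases for pure noise. In one, the posterior mean is accurate with limiting probability $\frac14+\frac1{2\pi}\arcsin\frac13$. In the other, the Zellner–Siow prior breaks down at $N=n^{5/7}$, and the hyper-$g$ prior fails already at the customary $N=n^{2/3}$.

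## 1 Introduction

We observe independent pairs $(x_i,y_i)$ satisfying
$$y_i=\mu(x_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$
where $x_i$ has law $\nu$ on $[0,1]$, the error $\epsilon_i$ is standard normal and independent of $x_i$, and $\mu$ is continuous. Put $s=\operatorname{Var}\mu(X)/\sigma^2$, so that the population $R^2$ is $s/(1+s)$.

Taylor-Rodriguez and Ghosh (2015), hereafter TG, estimate $\mu$ by a Bernstein polynomial whose degree, the *order of smoothness*, has a prior on $\{0,\dots,N\}$. Their target is the order $N^\star$ that minimizes the posterior predictive squared error. This is the order whose fit is closest to the model average $\bar\mu$. Following Barbieri and Berger (2004), they approximate it by the median probability model (MPM). Their justification assumes $N/n\to0$ and uses a diagonal approximation to the loss. In applications they take $N=\lfloor n^{2/3}\rfloor$.

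We ask whether such a bound is needed. A model of degree $\alpha n$ has exponentially small posterior probability, by the Bayesian Occam's razor. Its fit is exponentially large, by the Runge phenomenon. The model average contains the product of the two.

The two effects have been studied separately. Berger et al. (2003) and Moreno et al. (2010) analyze Bayes factors when the dimension is proportional to $n$. The instability of polynomial fits is quantified by Coppersmith and Rivlin (1992) for equispaced points, and by Cohen et al. (2013) and Xu and Zhang (2024) for random points. Rakhmanov (1996) and Dragnev and Saff (1997) describe discrete orthogonal polynomials through constrained potentials. Shah and Urschel (2026) express the conditioning of interpolation through the range of a potential. Lemmas 1–3 below adapt these ideas, and supply the uniformity that we need.

Other failures of model averaging are also known. In Diaconis and Freedman (1993), large models capture the posterior when the data are pure noise; see also Coram and Lalley (2006). In Grünwald and van Ommen (2017), the likelihood is misspecified. Connell et al. (2021) study averaged polynomial extrapolation numerically. In our setting the model can be correct and the posterior can concentrate on accurate fits, yet its mean diverges inside the range of the data. To our knowledge this competition has not been analyzed.

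The answer is simplest when $N=n-1$. Let $U^\nu(x)=-\int\log|x-u|\,\nu(du)$, and let order $k$ have prior probability proportional to $\theta^k$. For each of the three mixtures of $g$-priors in TG, we prove that
$$\frac1n\log\bigl(1+\|\bar\mu\|_\infty\bigr)\longrightarrow\Bigl[\max_{[0,1]}U^\nu-\min_{[0,1]}U^\nu-\log\frac1\theta-\frac12\log(1+s)\Bigr]_+$$
in probability.

Section 2 collects facts on polynomials, and Section 3 describes the posterior. Section 4 gives the threshold for every limit of $N/n$, and its consequences for $N^\star$. Section 5 treats the borderline cases. Examples and closing remarks follow.

## 2 Preliminaries: orthogonal bases and logarithmic potentials

We assume that, for some $0<d\le1\le D$ and all intervals $K\subset[0,1]$,
$$c|K|^D\le\nu(K)\le C|K|^d .$$
This covers every beta distribution. The positive constants $c,C$ may change from line to line. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu)$. Limits are in probability, and "whp" means with probability tending to one. Bounds involving $o(\cdot)$ or $O(\cdot)$ hold whp, uniformly in the indices shown.

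Markov's inequality states that $\max_K|P'|\le2k^2|K|^{-1}\max_K|P|$ when $\deg P\le k$. Hence $|P|\ge\|P\|_\infty/2$ within distance $1/(4k^2)$ of a maximum of $|P|$, and
$$\|P\|\le\|P\|_\infty\le Ck^D\|P\|\qquad(k\ge1).\tag{1}$$
Theorem 1 of Cohen et al. (2013) implies the following. If $\|P\|_\infty^2\le o(n/\log n)\|P\|^2$ on a linear space, then whp, throughout that space,
$$\|P\|^2\le\frac2n\sum_iP(x_i)^2.\tag{2}$$
By (1), this applies to polynomials of degree at most $n^\kappa$ when $\kappa<1/(2D)$.

Let $\phi_0,\dots,\phi_{n-1}$ be the polynomials orthonormal for $\sum_iP(x_i)Q(x_i)$, with positive leading coefficients. Their zeros are simple and lie between the extreme design points. Between any two zeros of $\phi_j$ there is a design point. Define
$$\Lambda_k(x)=\Bigl(\sum_{j\le k}\phi_j(x)^2\Bigr)^{1/2}=\max\Bigl\{|P(x)|:\deg P\le k,\ \sum_iP(x_i)^2\le1\Bigr\}.$$
If $\ell_i$ are the Lagrange polynomials of any $k+1$ design points, then $\Lambda_k(x)\le\sum_i|\ell_i(x)|$.

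### 2.1 Growth of the orthogonal basis

For a measure $\lambda$, put $U^\lambda(x)=-\int\log|x-u|\,\lambda(du)$. Maxima of potentials are taken over $[0,1]$.

**Lemma 1.** *Let $u_1,u_2,\dots$ be independent with law $\lambda\le C\nu$. Almost surely, as $m\to\infty$, the following hold uniformly in $i\le m$ and $x\in[0,1]$, with sums over $l\le m$.*

*(a) For each $\delta>0$, $\ \sum_{l\ne i}\log^+(\delta/|u_i-u_l|)\le Cm\delta^d+o(m)$.*

*(b) $\sum_{l\ne i}\log|x-u_l|\le-mU^\lambda(x)+o(m)$, with equality at $x=u_i$.*

*In particular, the Lagrange polynomials of $u_1,\dots,u_m$ satisfy $\log|\ell_i(x)|\le m\{\max U^\lambda-U^\lambda(x)\}+o(m)$.*

**Proof.** By the Borel–Cantelli lemma and the Dvoretzky–Kiefer–Wolfowitz inequality, eventually all spacings exceed $m^{-C}$ and every interval $K$ contains at most $m\lambda(K)+m^{2/3}$ points. The sum in (a) equals $\int_0^\delta\#\{l\ne i:|u_l-u_i|<\tau\}\,d\tau/\tau$, which gives (a).

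The continuous kernel $\log\max(|x-u|,\delta)$ obeys a uniform law of large numbers, and its integral is within $C\delta^d$ of $-U^\lambda(x)$. Together with (a), this gives (b) as $\delta\to0$. (QED)

Let $\mathcal L_\alpha$ be the set of measures $0\le\lambda\le\nu$ of mass $\alpha$. Define the **Runge exponents**
$$J(\alpha,x)=\inf_{\lambda\in\mathcal L_\alpha}\{\max U^\lambda-U^\lambda(x)\},\qquad J(\alpha)=\max_{x\in[0,1]}J(\alpha,x).$$
Both are nonnegative and convex in $\alpha$, and they vanish at $\alpha=0$. The potentials of measures $\lambda\le\nu$ are equicontinuous, and are uniformly small when $\lambda$ has small mass. Hence $J(\alpha,x)$ is jointly continuous. Note that $J(1)=\max U^\nu-\min U^\nu$.

**Lemma 2.** *(a) For each $\alpha$ there is $\lambda_\alpha\in\mathcal L_\alpha$ whose potential equals its maximum $(\nu-\lambda_\alpha)$-almost everywhere. Any such measure attains the infimum defining $J(\alpha,x)$, for all $x$.*

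*(b) Uniformly in $k<n$ and $x$, $\ \log\Lambda_k(x)\le nJ(k/n,x)+o(n)$. For each fixed $x$, equality holds.*

*(c) For each fixed $x$, $\ \log\max\{|\phi_{j-1}(x)|,|\phi_j(x)|\}=nJ(j/n,x)+o(n)$, uniformly in $1\le j<n$.*

**Proof.** Let $0<\alpha<1$, and let $\lambda_\alpha$ minimize the energy $\int U^\lambda d\lambda$ on the weakly compact set $\mathcal L_\alpha$. Its potential is convex on the gaps of the support and decreases away from the convex hull. So the maximum $w$ is attained on the support. If $\nu-\lambda_\alpha$ charged $\{U^{\lambda_\alpha}<w\}$, moving a little mass there from near a maximum would lower the energy. This proves existence.

Given $\lambda\in\mathcal L_\alpha$, retain each $x_i$ independently with probability $(d\lambda/d\nu)(x_i)$. This leaves $\alpha n+o(n)$ independent points with law $\lambda/\alpha$. For fixed $\epsilon>0$, interpolation at these points and Lemma 1 give
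$$\log\Lambda_k(x)\le n\{\max U^\lambda-U^\lambda(x)\}+o(n)\qquad\text{for }k\le(\alpha-\epsilon)n .$$
For $\lambda=\nu$ this holds for all $k<n$.

Now take $\lambda=\lambda_\alpha$, and let $P$ be the monic polynomial whose zeros are the retained points. The discarded points lie in $\{U^\lambda=w\}$, so $|P(x_i)|\le e^{-nw+o(n)}$ for every $i$. At a fixed $x$, the law of large numbers gives $|P(x)|=e^{-nU^\lambda(x)+o(n)}$. Thus
$$\log\Lambda_k(x)\ge n\{w-U^{\lambda_\alpha}(x)\}-o(n)\qquad\text{for }k\ge(\alpha+\epsilon)n .$$
Comparing the two bounds gives $w-U^{\lambda_\alpha}(x)\le J(\alpha',x)$ for all $\alpha'>\alpha$, which completes (a). Part (b) follows by using a finite grid of values of $\alpha$, since $\Lambda_k$ increases with $k$ and $J$ is continuous.

For (c), the Christoffel–Darboux formula gives
$$\Lambda_{j-1}^2=\varrho_j(\phi_j'\phi_{j-1}-\phi_{j-1}'\phi_j),\qquad \varrho_j=\sum_ix_i\phi_j(x_i)\phi_{j-1}(x_i)\in(0,1].\tag{3}$$
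By (b) and Markov's inequality on an interval of length $1/n$, both derivatives at $x$ are at most $e^{nJ(j/n,x)+o(n)}$ in absolute value. Now apply (b) to the left side. (QED)

### 2.2 The uniform design

Let $\nu$ be uniform and put $v=|2x-1|$. The measure $\lambda_\alpha$ is due to Rakhmanov (1996). As in Kuijlaars and Van Assche (1999), it is the integral over $\tau\in[0,\alpha]$ of the arcsine laws on $\{v\le\sqrt{1-\tau^2}\}$. Indeed, this integral has density $\frac2\pi\arcsin\min(1,\alpha/\sqrt{1-v^2})$. The density is below one only when $v<\sqrt{1-\alpha^2}$, where all the arcsine potentials are maximal. Lemma 2(a) therefore gives
$$J(\alpha,x)=\int_0^\alpha\operatorname{arcosh}\max\Bigl(1,\frac v{\sqrt{1-\tau^2}}\Bigr)d\tau .$$
For $\alpha>0$ the maximum is attained only at $x=0$ and $x=1$, and
$$J(\alpha)=\tfrac12\{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\}.$$
Also $U^\nu=1+H$, where $H(x)=-x\log x-(1-x)\log(1-x)$.

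Whp the design points are at least $n^{-3}$ apart, and at least $n^{-2}$ from $0$, $1/2$ and $1$. Then $\phi_j'(1)\le n^3\phi_j(1)$. By (3) and symmetry,
$$|\phi_j(x)|\ge n^{-3}\Lambda_{j-1}(x)\qquad\text{for }x\in\{0,1\},\ 1\le j<n.\tag{4}$$

## 3 Methodology

Throughout, $\sqrt n\le N\le n-1$. By scale equivariance we take the true $\sigma$ to be one, although the procedure treats it as unknown.

### 3.1 Parameter priors

The $g$-prior does not depend on the basis, so the Bernstein basis, the Legendre basis and $\{\phi_j\}$ give the same posterior. Under order $k$, the intercept and $\log\sigma$ have flat priors. The coefficients of $\phi_1,\dots,\phi_k$ are independent $\mathrm N(0,g\sigma^2)$, with
$$g=\frac n{\omega(k+2)} .$$
As in TG, the density $\pi$ of $\omega$ is one of the following:

- $\mathrm{Beta}(\frac12,\frac12)$, the intrinsic prior;
- $\mathrm{Gamma}(\frac12,\frac12)$, the Zellner–Siow prior;
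- proportional to $\omega^{-1/2}(1+\omega)^{-3/2}$, their recommended hyper-$g$ prior.

### 3.2 Priors on the model space

We assume that the prior probabilities of the orders satisfy $c\theta^k\le\pi_k/\pi_0\le C\theta^k$ for some $\theta\in(0,1]$. The hierarchical prior of TG with $\mathrm{Beta}(a,b)$ inclusion probabilities has $\theta=a/(a+b)$. Equally likely orders have $\theta=1$.

### 3.3 Model posterior probabilities

Write $z_j=\sum_iy_i\phi_j(x_i)=a_j+e_j$, where $a_j=\sum_i\mu(x_i)\phi_j(x_i)$. Given the design, the $e_j$ are independent standard normal variables. Let $S_k=\sum_{j>k}z_j^2$ and $T_k=S_0-S_k$. The standard calculation (Liang et al., 2008) gives posterior probabilities $p_k\propto\pi_kM_k$, where
$$M_k=\int b_k(g)\,\pi(d\omega),\qquad b_k(g)=(1+g)^{-k/2}\Bigl(\frac{S_k+T_k/(1+g)}{n-1}\Bigr)^{-(n-1)/2}.$$
With shrinkage $\xi_k=M_k^{-1}\int\frac g{1+g}b_k(g)\,\pi(d\omega)$, the fit of order $k$ and the model average are
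$$\tilde\mu_k=z_0\phi_0+\xi_k\sum_{j=1}^kz_j\phi_j,\qquad\bar\mu=\sum_kp_k\tilde\mu_k=z_0\phi_0+\sum_{j=1}^N\tilde p_jz_j\phi_j,$$
where $\tilde p_j=\sum_{k\ge j}\xi_kp_k$.

Let $V(x)$ be the posterior variance of the regression function at $x$. For a new predictor drawn from $\nu$, the exact posterior predictive loss is
$$L(k)=\mathbb E[\sigma^2\mid\text{data}]+\int V\,d\nu+\|\bar\mu-\tilde\mu_k\|^2 .$$
Its minimizer is $N^\star$. The MPM order is $\hat N=\max\{j:\sum_{k\ge j}p_k\ge1/2\}$.

Let $E_k$ be the error of best uniform approximation of $\mu$ by polynomials of degree $k$. Then $\sum_{j>k}a_j^2\le nE_k^2$. By Gaussian tail bounds, every sum of $r$ consecutive $e_j^2$ is $r+O(\sqrt{r\log n}+\log n)$, and
$$S_0=(1+s)n+o(n),\qquad S_k=n-k+\sum_{j>k}a_j^2+o(n).\tag{5}$$
By the Cauchy–Schwarz inequality, whp
$$|\tilde\mu_k(x)|\le C\sqrt n\,\Lambda_k(x)\quad\text{for all }k\text{ and }x.\tag{6}$$
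The Bayes factor $BF_k=M_k/M_0$ is a likelihood ratio for the direction of $(z_1,\dots,z_{n-1})$. When $\mu$ is constant it therefore has mean one, and whp
$$\sum_kBF_k\le n^2.\tag{7}$$

Put $t=\max(s,1)$ for the intrinsic prior, and $t=s$ for the other two. Define the **Occam exponent** by $I(0)=0$ and
$$I(\alpha)=\alpha\log\frac1\theta+\frac\alpha2\log\Bigl(1+\frac t\alpha\Bigr)+\frac12\log\Bigl(1+\frac{\alpha(s-t)}{\alpha+t}\Bigr).$$
In all cases $I(1)=\log(1/\theta)+\frac12\log(1+s)$. The function $I$ is continuous and concave, hence nonnegative. Concavity is clear when $t=s$. When $t=1$, it follows from
$$2I''(\alpha)=\frac{1-1/\alpha}{(1+\alpha)^2}-\frac{s^2}{(1+\alpha s)^2}\le0 .$$

**Lemma 3.** *For all $k\le N$, $\ \log p_k\le-nI(k/n)+o(n)$. For $\sqrt n\le k\le N$, $\ \log(\xi_kp_k)\ge-nI(k/n)-o(n)$, and consequently $\xi_k=e^{o(n)}$.*

**Proof.** We first prove both bounds with $\pi_kM_k/\pi_0$ in place of $p_k$. It suffices to treat sequences with $k/n\to\alpha$.

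Suppose $0<\alpha<1$. By (5), locally uniformly in $g\ge0$,
$$-\frac1n\log b_k(g)\to\frac\alpha2\log(1+g)+\frac12\log\Bigl(1-\alpha+\frac{s+\alpha}{1+g}\Bigr).$$
The function $b_k$ is unimodal, and its mode tends to $s/\alpha$. The limiting range of $g$ is $[1/\alpha,\infty)$ under the intrinsic prior and $(0,\infty)$ otherwise. So Laplace's method evaluates the limit at $g=t/\alpha$, which gives $I(\alpha)-\alpha\log(1/\theta)$. The factor $g/(1+g)$ does not change this rate.

Suppose $\alpha\in\{0,1\}$. The lower bound follows from (5) by restricting to $\omega\in[\frac12,1]$. For the upper bound, put $r=n-1-k$. The weighted arithmetic–geometric mean inequality gives
$$b_k(g)\le(S_k/r)^{-r/2}(T_k/k)^{-k/2}.$$
The variables $S_k$ and $T_k$ stochastically dominate $\chi^2_r$ and $\chi^2_k$. Moreover $\Pr\{r\log(r/\chi^2_r)>\epsilon n\}\le e^{-cn}$ for $1\le r\le n$. So each factor is at most $e^{o(n)}$. When $\alpha=1$, the second factor is $(1+s)^{-n/2}e^{o(n)}$, as required.

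Finally, these bounds and the choice $k=\lceil\sqrt n\rceil$ show that $\sum_k\pi_kM_k/\pi_0=e^{o(n)}$. (QED)

Large terms in $\bar\mu$ could still cancel. The next lemma rules this out, using the fact that the weights do not depend on the signs of the $z_j$.

**Lemma 4.** *Let the numbers $c_0,\dots,c_N$ and the set $\mathcal J\subset\{1,\dots,N\}$ depend only on the design. Suppose that whp $|\mathcal J|\ge\delta n$ for some $\delta>0$, or that $\mu$ is constant and $|\mathcal J|\to\infty$. Then whp*
$$\Bigl|z_0c_0+\sum_{j=1}^N\tilde p_jz_jc_j\Bigr|\ge\xi_Np_N\min_{j\in\mathcal J}|c_j| .$$

**Proof.** Since $\sum a_j^2\le n\|\mu\|_\infty^2$, at least half of the $j\in\mathcal J$ have $|a_j|\le C$. The number of these with $1\le|z_j|\le2$ tends to infinity.

Condition on the design, on $z_0$ and on all $|z_j|$. This fixes the weights $\tilde p_j\ge\xi_Np_N$. The signs remain independent, with odds $e^{2a_j|z_j|}$. For the indices just selected, each sign therefore takes both values with probability at least some $c>0$. It can be generated by a fair coin with probability $2c$, and by another coin otherwise. The number $m$ of fair coins tends to infinity. Condition on everything except their outcomes.

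The theorem of Erdős (1945) states that if $|v_1|,\dots,|v_m|\ge v>0$, then at most $\binom m{\lfloor m/2\rfloor}$ of the $2^m$ sums $\sum\pm v_j$ lie in any open interval of length $2v$. So the conditional probability of failure is $O(m^{-1/2})$. (QED)

## 4 Model averaging and the optimal order

### 4.1 Growth of the posterior mean and variance

**Theorem 1.** *Let $\mu$ be continuous and $N/n\to A\in(0,1]$. For every $x\in[0,1]$,*
$$\frac1n\log(1+|\bar\mu(x)|)\to[J(A,x)-I(A)]_+,\qquad\frac1n\log(1+V(x))\to[2J(A,x)-I(A)]_+ .$$
*With $J(A)$ in place of $J(A,x)$, the first limit holds for $\|\bar\mu\|$ and $\|\bar\mu\|_\infty$, and the second for $\int V\,d\nu$.*

**Proof.** By (6) and Lemmas 2 and 3, uniformly in $x$,
$$\frac1n\log|\bar\mu(x)|\le\max_{0\le\alpha\le A}\{J(\alpha,x)-I(\alpha)\}+o(1).$$
The function in braces is convex and vanishes at zero, so the maximum is $[J(A,x)-I(A)]_+$.

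For the lower bound, take $c_j=\phi_j(x)$ in Lemma 4. Let $\mathcal J$ consist of those $j\in[(A-\epsilon)n,N]$ with $\log|\phi_j(x)|\ge nJ(A-\epsilon,x)-\epsilon n$. By Lemma 2(c), it contains one of every two consecutive indices in that range. Apply Lemma 3 and let $\epsilon\to0$. The statements on norms follow from (1), taking $x$ to maximize $J(A,x)$.

We next record the size of the individual fits. Given the design, $\sum_{j=1}^kz_j\phi_j(x)$ is normal with variance $\Lambda_k(x)^2-1/n$. Whp its absolute value is at least $n^{-2}$ times its standard deviation, for all $k$. With (6) and Lemmas 2 and 3, this gives, uniformly in $k\le N$,
$$\log(1+|\tilde\mu_k(x)|)=nJ(k/n,x)+o(n),\qquad\log(1+\|\tilde\mu_k\|)=nJ(k/n)+o(n).\tag{8}$$
The second statement follows from the first, on a finite grid of points $x$, and from (1).

Under each order, the posterior mean of $\sigma^2$ is at most $S_0/(n-3)$. So the coefficient vector in the basis $\{\phi_j\}$ has posterior second moment $O(n)$, and $V(x)\le Cn\sum_kp_k\Lambda_k(x)^2$. Conversely, with $l=\lceil\sqrt n\rceil$,
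$$V(x)\ge p_lp_N\{\tilde\mu_N(x)-\tilde\mu_l(x)\}^2 .$$
Lemmas 2 and 3, convexity and (8) now give the limits for $V$. (QED)

### 4.2 Below the threshold

For consistency we assume
$$E_k=O(k^{-\beta})\quad\text{for some }\beta>D-\tfrac12.\tag{S}$$
If the design density is bounded below, this holds for all Hölder functions of exponent greater than $1/2$.

**Theorem 2.** *Assume (S), and let $\limsup N/n\le A$, where $A\in(0,1]$ and $I(A)>0$. Then whp $\hat N\le\sqrt n$, and $\|\tilde\mu_{\hat N}-\mu\|\to0$. If in addition $J(A)<I(A)$, then*
$$\sum_kp_k\|\tilde\mu_k-\mu\|\to0,$$
*and both $\bar\mu$ and $\tilde\mu_{N^\star}$ converge to $\mu$ in $L^2(\nu)$.*

**Proof.** Choose $1/(2\beta+1)<\kappa<1/(2D)$, and put $k_0=\lceil n^{1/(2\beta+1)}\rceil$ and $k_1=\lfloor n^\kappa\rfloor$. Write
$$b_k(g)=\Bigl(\frac{S_k}{n-1}\Bigr)^{-(n-1)/2}\hat b_k(g),\qquad\hat b_k(g)=(1+g)^{-k/2}\Bigl(1+\frac{T_k}{S_k(1+g)}\Bigr)^{-(n-1)/2}.$$
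For $k\le n/4$ we have $n/2\le S_k\le Cn$ and $T_k\le Cn$. For these $k$ and fixed $g_0,\epsilon>0$,
$$\int\hat b_k\,d\pi\ge e^{-C(k+1)\log n},\qquad\hat b_k(g)\le e^{-cn}\ \text{ if }g\le g_0\text{ and }T_k\ge\epsilon n.\tag{9}$$
The first bound comes from restricting to $\omega\in[\frac12,1]$.

*Large orders.* We claim that for every $\epsilon>0$, whp
$$p_k\le\exp\{-k(I(A)/A-\epsilon)\}\qquad\text{for }k_1\le k\le N.\tag{10}$$
If $t=0$, then $\mu$ is constant and $I(A)/A=\log(1/\theta)$, so (7) gives the claim.

Suppose $t>0$. For $k\ge\eta n$, with any fixed $\eta>0$, the claim follows from Lemma 3 and concavity. For $k_1\le k\le\eta n$, with $\eta\le1/4$,
$$S_{k_0}-S_k\le2nE_{k_0}^2+2\sum_{k_0<j\le k}e_j^2\le5k .$$
Comparing $M_k$ with $M_{k_0}$ through (9) gives $p_k\le e^{6k}\sup_\omega\hat b_k(g)$. Fix a large $g_0$. For $g\ge g_0$ we have $\hat b_k(g)\le g_0^{-k/2}$. For small $\eta$, values $g<g_0$ do not occur under the intrinsic prior. Under the other priors $s>0$, so $T_k\ge sn/2$, and (9) gives $\hat b_k(g)\le e^{-cn}\le g_0^{-k/2}$ for small $\eta$. Taking $g_0$ large proves (10).

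*Small orders.* Let $k\le k_1$ and put $\Delta_k=n^{-1}\sum_{j>k}a_j^2$. By (9), $\xi_k\to1$ uniformly over those $k$ with $T_k\ge\epsilon n$. Hence $(1-\xi_k)^2T_k=o(n)$, and
$$\frac1n\sum_i\{\tilde\mu_k(x_i)-\mu(x_i)\}^2\le\Delta_k+o(1).$$
Apply (2) to the difference between $\tilde\mu_k$ and the best uniform approximant of degree $k_1$. This gives $\|\tilde\mu_k-\mu\|\le\sqrt{2\Delta_k}+o(1)$. If $\Delta_k>\epsilon$, then (5) gives $M_k\le e^{-cn}$. The normalizing sum in the proof of Lemma 3 is $e^{o(n)}$, so $p_k\le e^{-cn+o(n)}$.

Together with (10), this shows that the interval $\{k\le k_1:\Delta_k\le\epsilon\}$ has posterior probability tending to one. So whp it contains $\hat N$, which proves the first assertion. It also shows that $\sum_{k\le k_1}p_k\|\tilde\mu_k-\mu\|\to0$.

*The remaining sum.* For $k_1\le k\le N$,
$$\log\|\Lambda_k\|_\infty\le kJ(A)/A+o(k).$$
For $k\ge An/2$, this follows from Lemma 2(b) and convexity. For smaller $k$, interpolate at the first $k+1$ points retained in the thinning for $\lambda_A$, and use Lemma 1. If $J(A)<I(A)$, then (6) and (10) give $\sum_{k>k_1}p_k\|\tilde\mu_k-\mu\|\to0$. Finally, $\|\tilde\mu_{N^\star}-\bar\mu\|\le\|\tilde\mu_{\hat N}-\bar\mu\|\to0$. (QED)

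### 4.3 Above the threshold

Above the threshold, the order $N^\star$ follows the diverging model average.

**Theorem 3.** *Let $\nu$ be uniform, assume (S), and let $N/n\to A$ with $0<I(A)<J(A)$. Put $\Gamma=J(A)-I(A)$, and define $\alpha^\star\in(0,A)$ by $J(\alpha^\star)=\Gamma$. Then*
$$\frac{N^\star}n\to\alpha^\star,\qquad\frac1n\log\|\tilde\mu_{N^\star}-\mu\|\to\Gamma,\qquad\frac1n\log\{L(\hat N)-L(N^\star)\}\to2\Gamma .$$

Thus the MPM is consistent, by Theorem 2, and yet exponentially far from optimal under the posterior loss.

**Proof.** Put $\alpha_0=\alpha^\star/2$.

*Step 1.* We show that, uniformly over even $j,k\in[\alpha_0n,n-1]$,
$$\langle\phi_j,\phi_k\rangle\ge\exp\{nJ(j/n)+nJ(k/n)-o(n)\}.\tag{11}$$
By (4) and Lemma 2, $\phi_j(1)=e^{nJ(j/n)+o(n)}$. Take a design point $x_i\ge1-\delta$, and let $\Delta$ be its distance to the nearest zero of $\phi_j$. Suppose $\Delta>0$.

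Apart from the nearest zero on each side of $x_i$, the zeros $\zeta$ can be matched injectively to design points $x_l\ne x_i$ that are closer to $x_i$. Since $|\phi_j(x_i)|\le1$,
$$\phi_j(1)\le\prod_\zeta\frac{1-\zeta}{|x_i-\zeta|}\le\Bigl(1+\frac\delta\Delta\Bigr)^2\prod_{l\ne i}\Bigl(1+\frac\delta{|x_i-x_l|}\Bigr).$$
We have $\log(1+\delta/\tau)\le\sqrt\delta+\log^+(\sqrt\delta/\tau)$, so Lemma 1(a) bounds the last product by $e^{Cn\sqrt\delta}$. For small fixed $\delta$, it follows that $\Delta\le e^{-cn}$.

Thus each of the $q$ design points in $[1-\delta,1]$ has its own zero within distance $e^{-cn}$. Zeros are separated by design points, so at most $q$ zeros lie above the $(q+1)$th largest design point. There are therefore no other zeros in $[1-\delta,1]$. Hence $\phi_j\phi_k\ge0$ on that interval, outside a set of measure $2ne^{-cn}$. The same holds on $[0,\delta]$, because $j$ and $k$ are even.

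By Lemma 2(b) and Section 2.2, the exceptional sets and the interval $[\delta,1-\delta]$ contribute exponentially less than the right side of (11). On $[1-n^{-4},1]$ we have $\phi_j\ge\phi_j(1)/2$, because all zeros lie below $1-n^{-2}$. The same holds for $\phi_k$, and (11) follows.

*Step 2.* Define the gain
$$G_k=\|\bar\mu\|^2-\|\bar\mu-\tilde\mu_k\|^2=2\langle\bar\mu,\tilde\mu_k\rangle-\|\tilde\mu_k\|^2 .$$
We show that $\max_kG_k\ge e^{2n\Gamma-o(n)}$. By (S), $\sum_{j>\alpha_0n}a_j^2\to0$. Setting these $a_j$ to zero changes the law of the data by $o(1)$ in total variation, so we may assume that they vanish.

Fix $B\in(\alpha^\star,A)$ and put $\bar\mu^+=\sum_{j>Bn}\tilde p_jz_j\phi_j$. As in Theorem 1, the exponential rate of $\|\bar\mu-\bar\mu^+\|$ is at most
$$\max_{\alpha\le A}\{J(\min(\alpha,B))-I(\alpha)\}<\Gamma .$$
Fix $m$ and a small $\epsilon>0$. Choose even integers $l_0<\dots<l_m$ such that the limits $\beta_r=\lim l_r/n$ are distinct points of $(\alpha^\star-\epsilon,\alpha^\star)$. Apply Lemma 4 to the even indices near $N$, using (11). For $1\le r\le m$, this gives
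$$|z_{l_r}\langle\bar\mu^+,\phi_{l_r}\rangle|\ge\exp\{n\Gamma+nJ(\beta_r)-o(n)\}.\tag{12}$$

Condition on the design, on all $|z_j|$, and on the signs for $j>Bn$. The sums
$$\Sigma_r=\sum_{l_{r-1}<l\le l_r}z_l\langle\bar\mu^+,\phi_l\rangle$$
are then independent, and their terms have independent fair signs. With probability at least $1/4$, the last term of $\Sigma_r$ and the sum of its other terms are both nonnegative. So with probability at least $1-(3/4)^m$, some $\Sigma_r$ is at least the left side of (12).

For that $r$, the difference $\langle\bar\mu,\tilde\mu_{l_r}\rangle-\xi_{l_r}\Sigma_r$ is bounded in absolute value by
$$\|\bar\mu-\bar\mu^+\|\,e^{nJ(\beta_r)+o(n)}+\|\bar\mu^+\|\,e^{nJ(\beta_{r-1})+o(n)} .$$
This is exponentially smaller than the right side of (12). So is $\|\tilde\mu_{l_r}\|^2$, because $J(\beta_r)<\Gamma$. Since $\xi_{l_r}=e^{o(n)}$, we obtain $G_{l_r}\ge\exp\{n\Gamma+nJ(\beta_r)-o(n)\}$. Let $m\to\infty$ and $\epsilon\to0$.

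*Step 3.* We have $0<G_{N^\star}\le2\|\bar\mu\|\,\|\tilde\mu_{N^\star}\|$, and positivity of the gain forces $\|\tilde\mu_{N^\star}\|\le2\|\bar\mu\|$. By Step 2 and Theorem 1, $\|\tilde\mu_{N^\star}\|=e^{n\Gamma+o(n)}$. Since $J$ is strictly increasing, (8) gives $N^\star/n\to\alpha^\star$.

Finally, $L(\hat N)-L(N^\star)=G_{N^\star}-G_{\hat N}$. Here $G_{N^\star}\le\|\bar\mu\|^2$, and $|G_{\hat N}|\le e^{n\Gamma+o(n)}$ by Theorem 2. (QED)

## 5 Borderline cases

In this section $\nu$ is uniform and $\mu$ is constant.

### 5.1 Uniform inclusion probabilities

The choice $a=b=1$ in the hierarchical prior gives $\theta=1/2$, and then $I(1)=J(1)=\log2$. The outcome is decided by the fluctuations of the design.

**Theorem 4.** *Let $\theta=1/2$ and let $n-N$ be bounded. Then*
$$n^{-1/2}\log(1+\|\bar\mu-\mu\|)\ \Longrightarrow\ \max(0,W_0,W_1),$$
*where $(W_0,W_1)$ is centered Gaussian with variances $\pi^2/4$ and correlation $1/3$. Moreover, for every $\epsilon>0$,*
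$$\Pr(\|\bar\mu-\mu\|\le\epsilon)\to\frac14+\frac1{2\pi}\arcsin\frac13\approx0.304 .$$

**Proof.** For $x\in\{0,1\}$, put
$$W_x^n=n^{-1/2}\sum_i\log\frac{|x-x_i|}{|2x_i-1|},\qquad W^n=\max(W_0^n,W_1^n).$$
The summands have mean zero. For uniform $X$, both $\log X$ and $\log|2X-1|$ have second moment $2$, and
$$\mathbb E[\log X\log(1-X)]=2-\frac{\pi^2}6,\qquad\mathbb E[\log X\log|2X-1|]=2-\frac{\pi^2}8 .$$
So the summands have variance $\pi^2/4$ and covariance $\pi^2/12$, and $(W_0^n,W_1^n)\Rightarrow(W_0,W_1)$. By the Gaussian orthant formula, it suffices to prove that
$$e^{\sqrt nW^n-o(\sqrt n)}-|\mu|\le\|\bar\mu-\mu\|\le e^{\sqrt nW^n+o(\sqrt n)}+o(1).\tag{13}$$

*Interpolation at all points.* Write $U=U^\nu$ and $F(x)=nU(x)+\sum_l\log\max(|x-x_l|,1/n)$. Its mean is $O(1)$. The increment of one summand between $x$ and $x'$ is at most $\log n$ in absolute value. Its second moment is at most
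$$\int_{\mathbb R}\log^2\Bigl|\frac{x-u}{x'-u}\Bigr|\,du=C|x-x'| .$$
Bernstein's probability inequality, on a grid of mesh $n^{-3}$, shows that whp
$$|F(x)-F(x')|\le C\log n\,\bigl(\sqrt{n|x-x'|}+\log n\bigr)\quad\text{for all }x,x'.$$
Whp every interval of length $2/n$ contains $O(\log n)$ design points. With the spacing bounds of Section 2.2, the Lagrange polynomials of the full design therefore satisfy
$$\log|\ell_i(x)|\le n\{U(x_i)-U(x)\}+F(x)-F(x_i)+O(\log^2n).$$
For $x\in\{0,1\}$ equality holds, and $F(x)-F(\frac12)=\sqrt nW_x^n+O(\log^2n)$.

Now $U(\frac12)-U(u)\ge2(u-\frac12)^2$ and $U(x)-U(0)\ge\min(x,1-x)$. Also $\sup_{\tau\ge0}\{C\sqrt{n\tau}\log n-n\tau^2\}=o(\sqrt n)$. Consequently,
$$\max_i\|\ell_i\|_\infty\le2^ne^{\sqrt nW^n+o(\sqrt n)},\qquad|\ell_i(x)|=2^ne^{\sqrt nW_x^n+o(\sqrt n)},\tag{14}$$
where the second statement is for $x\in\{0,1\}$ and $|x_i-\frac12|\le n^{-1/2}$.

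*Upper bound.* Fix a small $\eta\le0.01$. We have $J(1-\eta)<(1-\eta)\log2\le I(1-\eta)$. Apply Theorem 2 with largest order $\lfloor(1-\eta)n\rfloor$. Lowering the largest order only increases the remaining $p_k$, so the orders $k\le(1-\eta)n$ contribute $o(1)$ to $\|\bar\mu-\mu\|$.

For larger $k$, delete the $r=n-1-k$ design points nearest to $1/2$. Whp these lie within $\eta$ of $1/2$. The new Lagrange polynomials are
$$\ell_i^{(k)}(x)=\ell_i(x)\prod_{l\text{ deleted}}\frac{x_i-x_l}{x-x_l}.$$
If $|x_i-\frac12|\le0.1$ and $|x-\frac12|\ge0.4$, each factor in the product is below $1/2$ in absolute value, and (14) applies.

Otherwise $U(x_i)-U(x)\le\log2-c$, with $c$ independent of $\eta$. The denominator in the usual product formula for $\ell_i^{(k)}$ is at least $e^{-nU(x_i)-o(n)}$ in absolute value, by Lemma 1. The numerator is at most
$$\eta^{-\eta n}\prod_l\max(|x-x_l|,\eta)\le\eta^{-\eta n}e^{-nU(x)+C\eta n}.$$
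For small $\eta$, this gives $|\ell_i^{(k)}(x)|\le2^ke^{-cn/2}$. Combining the two cases,
$$2^{-k}\|\Lambda_k\|_\infty\le ne^{-cn/2}+e^{\sqrt nW^n+o(\sqrt n)}.$$
By (7), $p_k\le Cn^22^{-k}$. With (6), this proves the upper bound in (13).

*Lower bound.* Let $r\le n^{1/4}+1$, and let $R$ index the $r+1$ design points nearest to $1/2$. The test polynomial $\prod_{l\notin R}(x-x_l)$ and the spacing bound give
$$\Lambda_{n-1-r}(x)\ge n^{-3r-1}\min_{i\in R}|\ell_i(x)|.$$
By (4) and (14), $|\phi_j(x)|\ge2^ne^{\sqrt nW_x^n-o(\sqrt n)}$ for $j\ge n-n^{1/4}$ and $x\in\{0,1\}$.

Restricting to $\omega\in[\frac12,1]$ gives $\xi_NBF_N\ge ce^{-CS_N}$, and $S_N$ is bounded in probability. So (7) gives $\xi_Np_N\ge2^{-n}n^{-3}$ whp. Lemma 4 and (1) complete the proof of (13). (QED)

### 5.2 Equally likely orders

When $\theta=1$ and $t=0$, the Occam exponent vanishes identically. Then the condition $N/n\to0$ no longer protects the model average.

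**Theorem 5.** *Let $\theta=1$ and $N=\lfloor n^\gamma\rfloor$, with $1/2<\gamma<1$. Under the hyper-$g$ prior, $\|\bar\mu-\mu\|\to\infty$. Under the Zellner–Siow prior, $\|\bar\mu-\mu\|\to0$ if $\gamma<5/7$, and $\|\bar\mu-\mu\|\to\infty$ if $\gamma>5/7$.*

**Proof.** Put $u=g/(1+g)$. For $n^{1/3}\le k\le N$ we have $(n-1)T_k/S_0=k+O(\sqrt{k\log n})$, so
$$\log\frac{b_k(g)}{M_0}=\frac k2\{u+\log(1-u)\}+O\bigl(u\sqrt{k\log n}+u^2k^2/n\bigr).$$
This is at most $-ku^2/8+C\log n$. For $u\le1/2$, it is at least $-ku^2-C\log n$.

Under the hyper-$g$ prior, the event $N^{-1/2}\le g\le2N^{-1/2}$ has prior probability at least $n^{-C}$ in the model of order $N$. With (7), this gives $\xi_Np_N\ge n^{-C}$.

Under the Zellner–Siow prior, put $\Omega_k=(n^2/k)^{1/3}$. Restrict to $\omega\in[\Omega_N,2\Omega_N]$ for a lower bound, and split the integral at $\Omega_k$ for an upper bound. This gives
$$\xi_Np_N\ge e^{-C\Omega_N},\qquad p_k\le n^Ce^{-c\min(k,\Omega_k)}.\tag{15}$$

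*Divergence.* Let $k=\lfloor N/2\rfloor$ and $\delta=\{c_0k/(n\log n)\}^2$. Whp at most $2n\delta\le k/2$ design points exceed $1-\delta$. Multiply $\prod_{x_i>1-\delta}(x-x_i)$ by the Chebyshev polynomial of degree $\lfloor k/2\rfloor$ for $[0,1-\delta]$. The product $P$ is bounded by one on the design, and
$$\log P(1)\ge ck\sqrt\delta-4n\delta\log n-1 .$$
For small $c_0$, it follows that $\log\Lambda_k(1)\ge cN^2/(n\log n)$. By (4) and Lemma 4, whp
$$|\bar\mu(1)|\ge\xi_Np_N\exp\{cN^2/(n\log n)\}.$$
Both divergence statements now follow from (1), because $2\gamma-1>(2-\gamma)/3$ exactly when $\gamma>5/7$.

*Convergence.* We bound $\Lambda_k$ with a weight vanishing at the endpoints, as in the theory of incomplete polynomials (Lorentz, 1977). Whp every interval of length $h=3n^{-1}\log n$ contains a design point. Let $P$ have degree at most $k\in[n^{1/3},N]$ and be bounded by one on the design. Put $q=\lceil C_0k^2h\rceil\le k$ and
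$$Q(\vartheta)=P(\sin^2(\vartheta/2))\sin^{2q}\vartheta .$$
This trigonometric polynomial has degree at most $3k$, so Bernstein's derivative inequality gives $\|Q^{(j)}\|_\infty\le(3k)^j\|Q\|_\infty$.

By symmetry, suppose that $|Q|$ is maximal at $\vartheta_0\in[0,\pi/2]$. Taylor's formula at zero gives $1\le(3k\vartheta_0)^{2q}/(2q)!$, so $\vartheta_0\ge q/(5k)$. For large $C_0$, some design point therefore has angle within $Ch/\vartheta_0\le1/(6k)$ of $\vartheta_0$. Hence $\|Q\|_\infty\le2$.

By Markov's inequality, $|P|\ge\|P\|_\infty/2$ at some point where $\sin^2\vartheta\ge1/(2k^2)$. So $\|P\|_\infty\le4(2k^2)^q$, and
$$\log\|\Lambda_k\|_\infty\le C(1+k^2/n)\log^2n .$$
For $\gamma<5/7$ this is $o(\min(k,\Omega_k))$. By (6) and (15), the orders $k\ge n^{1/3}$ then contribute $o(1)$ to $\|\bar\mu-\mu\|$. For the smaller orders, (2) gives $\|\tilde\mu_k-\mu\|^2\le2n^{-1}\sum_{j\le k}e_j^2=o(1)$. (QED)

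## 6 Examples

When $N/n\to1$, Theorem 1 gives the same answer for all three mixtures. The posterior mean grows exponentially if and only if $1+s<\theta^2e^{2J(1)}$. The integrated posterior variance, which is part of every $L(k)$, does so if and only if $1+s<\theta^2e^{4J(1)}$. The table lists these ranges.

| Design | $J(1)$ | Mean, $\theta=1$ | Mean, $\theta=\frac12$ | Variance, $\theta=1$ | Variance, $\theta=\frac12$ |
|---|---|---|---|---|---|
| Arcsine | $0$ | never | never | never | never |
| Uniform | $\log2$ | $s<3$ | never | $s<15$ | $s<3$ |
| $\mathrm{Beta}(2,2)$ | $\log2+\frac12$ | $s<4e-1$ | $s<e-1$ | $s<16e^2-1$ | $s<4e^2-1$ |

For the last row, the potential is symmetric and unimodal, with $U^\nu(0)=5/6$ and $U^\nu(\frac12)=\log2+4/3$.

As a concrete case, take a straight line with $R^2=1/2$, a uniform design, and equally likely orders up to $n-1$. The MPM is consistent, but $\|\bar\mu\|=2^{n/2+o(n)}$. The model average diverges exponentially at every fixed $x$ with $H(x)<\frac12\log2$, which is about the outer $11\%$ of the interval at each end. The predictively optimal order is about $0.78\,n$. Consistency of $\bar\mu$ returns when $\lim N/n$ is below the root of $\log(1+A)=H(A)$, which is about $0.75$.

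## 7 Concluding Remarks

The bound on the order of smoothness matters for the model average, and so for the order that the posterior loss regards as optimal. The threshold for $N/n$ is where a convex exponent of the design crosses a concave exponent of the prior and the signal. For a nonconstant $\mu$ satisfying (S), the condition $N/n\to0$ is more than consistency requires, since $I(\alpha)/\alpha\to\infty$ as $\alpha\to0$. For pure noise and equally likely orders, it can be insufficient.

The results give a further reason to use the MPM, as TG recommend. A posterior median ignores the tail that destroys the posterior mean. Above the threshold, the MPM is reliable because it does not track $N^\star$.

Our results are asymptotic and assume Gaussian errors, and Theorems 3–5 are proved only for the uniform design. We have not treated binary responses, the exponent $\gamma=5/7$ itself, or the equality $J(A)=I(A)$ outside Theorem 4.

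## References

Barbieri, M. M. and Berger, J. O. (2004). Optimal predictive model selection. *Ann. Statist.* 32, 870–897.

Berger, J. O., Ghosh, J. K. and Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. *J. Statist. Plann. Inference* 112, 241–258.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819–834.

Connell, M. A., Billig, I. and Phillips, D. R. (2021). Does Bayesian model averaging improve polynomial extrapolations? Two toy problems as tests. arXiv:2106.05906.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23, 970–983.

Coram, M. and Lalley, S. P. (2006). Consistency of Bayes estimators of a binary regression function. *Ann. Statist.* 34, 1233–1269.

Diaconis, P. and Freedman, D. A. (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* 21, 2108–2137.

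Dragnev, P. D. and Saff, E. B. (1997). Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.* 72, 223–259.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 898–902.

Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* 12, 1069–1103.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99, 167–197.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* 103, 410–423.

Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press.

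Moreno, E., Girón, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Ann. Statist.* 38, 1937–1952.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187, 1213–1228.

Shah, R. and Urschel, J. (2026). On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices. arXiv:2604.15135.

Taylor-Rodriguez, D. and Ghosh, S. K. (2015). On the estimation of the order of smoothness of the regression function. arXiv:1510.02967.

Xu, Z. and Zhang, X. (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.
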